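# A Cover-and-Pack Proof of the FRAUDAR Guarantee on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does greedy deletion find a block at least half as suspicious as the most suspicious one? Hooi et al. [2017] prove this for FRAUDAR on bipartite graphs with nonnegative node weights and positive edge weights. We prove the same theorem from two observations about stars: the deleted stars cover every block, and stars centered on the same side are disjoint. The proof (a) needs no lemma about optimal sets, (b) involves no double counting, and (c) treats node and edge weights alike. Both observations have precedents, and our contribution is to combine them. The gain over the closest earlier proof, due to Charikar, is modest and relies on bipartiteness.

**Key words:** Fraud detection, densest subgraph, greedy peeling

## 1. INTRODUCTION

A graph of users and products has exponentially many blocks. How can an algorithm that inspects one chain of them limit the suspiciousness of all the others? And how little do we need in order to prove it?

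FRAUDAR [Hooi et al. 2017] deletes nodes greedily and returns the best set it meets. Its main guarantee, Theorem 4.3 of that article, is that this set scores at least half the optimum. Their bound on undetected fraud, Theorem 4.5, is a consequence.

The original proof adapts an argument for general graphs and never uses the hypothesis that the graph is bipartite. Using it gives a direct reason for the factor 1/2: *one side holds at least half the nodes, and no two of its nodes share an edge.*

This article offers the following, for bipartite graphs with the weights allowed by Hooi et al.

- *Simpler proof:* a self-contained proof of the full 1/2 guarantee, under any tie-breaking rule (Theorem 4.1).
- *Refined factor:* the same argument replaces 1/2 by the share of nodes on the larger side at the costliest deletion (Corollary 4.2).
- *Fraud bound:* under the original logarithmic weights and attack model, the bound on fraudulent edges follows at once (Corollary 4.3).

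## 2. BACKGROUND AND RELATED WORK

Greedy peeling was studied by Asahiro et al. [2000] and shown to be a 1/2-approximation for the densest subgraph by Charikar [2000]. Kortsarz and Peleg [1994] had obtained that factor using cores. The survey of Lanciano et al. [2023, Section 2.2.1] presents the two standard analyses, which are the first two below.

**Optimal-Set Proofs:** Khuller and Saha [2009] show that each node of an optimal set has degree at least the optimal density. They follow that set to its first deleted node, transfer the degree bound to the current graph, and sum all degrees, counting each edge twice. Hooi et al. take this route with weights.

**Edge-Assignment Proofs:** Charikar assigns each edge to the endpoint deleted first, which bounds the optimum by the largest degree at deletion. He then bounds that degree by the average degree, again counting each edge twice. This is the closest earlier proof. Our covering step is his idea, with node weights included.

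**One-Sided Counting:** Counting edges from one side appears in Charikar's analysis of directed density. Choosing the *largest* side appears in D-Cube [Shin et al. 2018, Theorem 3], a tensor algorithm whose maximum cardinality policy deletes slices from the largest mode. Its analysis takes the optimal-set route. Our packing step uses the same choice, but only in the analysis: FRAUDAR remains free to delete from either side.

Table I summarizes these arguments. We know of no earlier source for the combination in its last cell.

*Table I. How each proof bounds the optimum (rows) and the output (columns)*

| | Double counting of degrees | Larger side only |
|---|---|---|
| Degree lemma for an optimal set | Khuller and Saha; Hooi et al. | D-Cube |
| Covering by deleted stars | Charikar | **This article** |

## 3. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ be a finite, nonempty bipartite graph whose sides are the users $\mathcal U$ and the objects $\mathcal W$. Node $i$ has weight $a_i\ge 0$, and edge $(i,j)$ has weight $c_{ij}>0$.

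**Metric.** The *items* of a set $\mathcal S\subseteq\mathcal V$ are its nodes and the edges with both ends in it. Let $f(\mathcal S)$ be their total weight, and put

$$g(\mathcal S)=\frac{f(\mathcal S)}{|\mathcal S|},\qquad g(\emptyset)=0,\qquad g_{OPT}=\max_{\mathcal S\subseteq\mathcal V}g(\mathcal S).$$

**Algorithm.** FRAUDAR begins with the current set $\mathcal X=\mathcal V$. Until $\mathcal X$ is empty, it deletes a node $i\in\mathcal X$ that maximizes $g(\mathcal X\setminus\{i\})$, breaking ties arbitrarily. Among all the current sets, including $\mathcal V$, it returns a set $\hat{\mathcal S}$ with the largest value of $g$.

The problem is to bound $g(\hat{\mathcal S})$ from below in terms of $g_{OPT}$.

## 4. PROPOSED PROOF

### 4.1. Stars

The *star* of a node $i$ in $\mathcal X$ consists of $i$ and its edges within $\mathcal X$. It does not include the neighbors of $i$. These are exactly the items lost when $i$ is deleted, and the weight of the star is their total weight. Since every possible deletion leaves the same number of nodes, FRAUDAR always deletes a lightest star.

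### 4.2. Theoretical Bounds

**THEOREM 4.1** (Hooi et al. [2017], Theorem 4.3). *On a bipartite graph with weights $a_i\ge0$ and $c_{ij}>0$, FRAUDAR returns a set with*

$$g(\hat{\mathcal S})\ge\tfrac12\,g_{OPT}.$$

**PROOF.** Let $M$ be the weight of a heaviest deleted star, and let $\mathcal X$ be the current set just before its deletion.

*Cover.* Each item of any set $\mathcal S$ is deleted in the star of a node of $\mathcal S$. Hence $f(\mathcal S)\le M|\mathcal S|$.

*Pack.* The stars in $\mathcal X$ centered on its larger side are disjoint, and by the greedy rule each weighs at least $M$. Hence $f(\mathcal X)\ge M|\mathcal X|/2$.

Therefore $g(\hat{\mathcal S})\ge g(\mathcal X)\ge M/2\ge g_{OPT}/2$. ∎

If the two sides have equal size, either serves as the larger one. Call a set $\mathcal X$ chosen as in the proof a *peak set*. Keeping the exact size of its larger side refines the conclusion.

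**COROLLARY 4.2.** *In the setting of Theorem 4.1, suppose that the larger side of a peak set holds a fraction $\beta\ge1/2$ of its nodes. Then $g(\hat{\mathcal S})\ge\beta M\ge\beta\,g_{OPT}$.*

**PROOF.** The packing step finds $\beta|\mathcal X|$ disjoint stars of weight at least $M$, and the covering step gives $M\ge g_{OPT}$. ∎

For example, a peak set with nine users per object certifies 90% of the optimum. The value of $\beta$ depends on the run, so the worst-case factor is still 1/2. Appendix A shows that the factor $\beta$ is sharp.

### 4.3. Comparison with Earlier Proofs

The proof of Hooi et al. has three steps that are absent here:

1. a lemma, proved by contradiction, on the weighted degrees in an optimal set;
2. a comparison of weighted degrees in that set and in the last current set containing it;
3. a sum of all weighted degrees, with an account of how often each weight occurs.

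Charikar's proof already avoids the first two. Carried over to the present weights, it still needs the third, namely

$$\sum_{i\in\mathcal X}(\text{weight of the star of } i \text{ in }\mathcal X)=2f(\mathcal X)-\sum_{i\in\mathcal X}a_i\le 2f(\mathcal X),$$

where edges count twice and nodes once. The packing step replaces this calculation with disjointness. No item is counted twice, so nodes and edges never need to be told apart.

This one step is the whole saving over Charikar's argument, which was already very short. His argument also applies to non-bipartite graphs. Ours does not, but those graphs lie outside the theorem of Hooi et al.

### 4.4. Implications for Fraudulent Blocks

We now recover the bound in Theorem 4.5 of Hooi et al., following their conversion from weights to edge counts. Let $d_j$ be the degree of object $j$ in $G$.

**COROLLARY 4.3.** *Let $a_i=0$ and $c_{ij}=1/\log(d_j+c)$, where $c>0$. Consider a block of $m_0\ge1$ users and $n_0$ objects in which each object receives at least a fraction $\lambda\in(0,1]$ of its edges from the block's users. The number $e$ of edges in the block satisfies*

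$$e\;\le\;(m_0+n_0)\,M\log(m_0/\lambda+c)\;\le\;2(m_0+n_0)\,g(\hat{\mathcal S})\log(m_0/\lambda+c).$$

**PROOF.** Each object $j$ in the block has $\lambda d_j\le m_0$, so each edge in the block weighs at least $1/\log(m_0/\lambda+c)$. By the covering step, these edges weigh at most $(m_0+n_0)M$ in total, which gives the first inequality. The packing step gives $M\le2g(\hat{\mathcal S})$, and hence the second. ∎

The bound holds for every such block of the input graph, and in particular for any that goes undetected.

## 5. CONCLUSION

On bipartite graphs with nonnegative node weights and positive edge weights, the FRAUDAR guarantee comes from two facts about the weight $M$ of the heaviest deleted star.

- *Covering:* every block is covered by one deleted star per node, so no block scores more than $M$.
- *Packing:* a peak set contains disjoint stars of weight at least $M$ centered at half or more of its nodes, so it scores at least $M/2$.

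## APPENDIX

### A. SHARPNESS OF THE REFINED FACTOR

This appendix is not needed for the results above. Like the known bad instances for peeling [Boob et al. 2019; Gudapati et al. 2019], the example places a good set that is deleted early beside a much larger, worse one.

**THEOREM A.1.** *For each rational $\beta\in[1/2,1)$, there are weighted bipartite graphs, each having a peak set with larger-side fraction $\beta$, on which $g(\hat{\mathcal S})/g_{OPT}$ tends to $\beta$.*

**PROOF.** Write $\beta=p/(p+q)$ with integers $p\ge q\ge1$, and let $k\ge2$. Take a complete bipartite graph on a set $\mathcal K$ of $kp$ users and $kq$ objects, with node weights $0$ and edge weights $1/(kq)$. Add an isolated user $z$ of weight $1-1/k$. Then $g_{OPT}\ge g(\{z\})=1-1/k$.

In $\mathcal K$, user stars weigh $1$ and object stars weigh $p/q\ge1$. So $z$ is deleted first, and the next deleted star weighs $1$. No later deleted star is heavier: any remaining user has a star of weight at most $1$, and once no users remain, all stars weigh $0$. Thus $\mathcal K$ is a peak set, and its larger-side fraction is $\beta$.

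A nonempty subset of $\mathcal K$ with $x$ users and $y$ objects scores $xy/(kq(x+y))$. This is nondecreasing in $x$ and in $y$, so it is at most $g(\mathcal K)=\beta$. The only current set not contained in $\mathcal K$ is $\mathcal V$, and

$$g(\mathcal V)\le\frac{kp+1}{k(p+q)}\le\beta+\frac1k.$$

Together with Corollary 4.2, this gives

$$\beta\le\frac{g(\hat{\mathcal S})}{g_{OPT}}\le\frac{\beta+1/k}{1-1/k},$$

and the right side tends to $\beta$ as $k\to\infty$. ∎
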